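# MINIMAX ANALYSIS OF ON-POLICY DISTILLATION: PASS@k AND ROLLOUTS PER PROMPT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A student that cannot represent its teacher may have to give up some of the teacher's Pass@k. We determine how much more is lost because the student must be learned, without a verifier, from $n$ prompts with $m\le k$ teacher-labelled responses each. First, we characterize the worst-case Pass@k shortfall of every student up to a factor of $e$. We also show that minimizing KL or another standard divergence can miss the best shortfall by a factor of order $k$. Second, we give an on-policy learner with expected shortfall $O(\sqrt{k/m}\,\varepsilon+kK/(mn))$ whenever some student of description length $K$ has shortfall $\varepsilon$. The bound holds for every teacher and involves no horizon, distribution shift, or bound on the KL loss. Finally, we prove lower bounds for all learners, including those that sample from the teacher or choose their queries adaptively. They match both terms up to logarithms. For sufficiently large polynomial $n$, we identify the optimal approximation factor up to universal constants as

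$$1+\sqrt{\frac{k}{m\min\{m,\log(en)\}}}.$$

## 1 INTRODUCTION

On-policy distillation (OPD) samples responses from a student and supervises them with a teacher's next-token distributions (Agarwal et al., 2024; Gu et al., 2024). Its gains at Pass@1 can shrink or reverse at larger sampling budgets (Ge et al., 2026), which has prompted objectives designed to retain diversity (Jin et al., 2026).

Anonymous (2026) studies this issue in two steps. A generalization bound controls the student's KL error after one round, with a dependence on the horizon and on a chi-squared distribution shift. A second bound shows that the Pass@k gap is at most of order $\sqrt{k\cdot\mathrm{KL}}$, and that this order is attained. The combination is informative when the student can reach KL error below $1/k$. It leaves open whether distillation can find a student that preserves Pass@k whenever such a student exists.

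We answer this question. We measure a student by its *shortfall*, the largest amount by which its Pass@k can fall below the teacher's over all correctness functions. This is the quantity that a learner without a verifier has to control. We compare the learned student with the best member of a class that need not contain the teacher. The answer depends on the number $m$ of responses labelled on the same prompt, a resource that does not appear in KL analyses.

- With $m=1$, as in the experiments of Anonymous (2026), the optimal approximation factor is $\Theta(\sqrt k)$. No number of additional prompts reduces it.
- With $m=k$, a single student from the class attains a constant factor, with estimation error $O(K/n)$.
- Between these cases, the factor is $\sqrt{k/m}$, apart from a logarithmic saving that we determine. Exact minimization of a standard divergence has factor $\Omega(k)$ for every $m$.

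A group of $m$ responses measures the shortfall at budget $m$, which can be $k/m$ times smaller than the shortfall at budget $k$. Our main result is that a learner need only pay the square root of this ratio. It does so by adding about $\sqrt{k/m}$ small corrections to a base student, each covering responses that the others miss. The lower bound hides one necessary correction among a comparable number of decoys.

## 2 RELATED WORK

**On-policy distillation.** OPD is a form of interactive imitation learning (Ross et al., 2011). Horizon-free Hellinger guarantees from teacher samples are known with realizability (Foster et al., 2024) and without it (Rohatgi et al., 2025). Sriraman et al. (2026) and Zhang et al. (2026) study the benefit of interaction under noise and misspecification.

The closest result is due to Liu et al. (2026). They obtain minimax guarantees for reverse KL, and a constant approximation factor for squared Hellinger distance, from student rollouts. They use exponential weights and a symmetry between two independently drawn students, and our base student is learned on the same principle. Divergence guarantees do not give a comparable guarantee for Pass@k (Theorem 2), whereas our bound recovers their Pass@k consequence in expectation (Eq. (6)). Our simulation of teacher prefixes is related to speculative decoding (Leviathan et al., 2023), particularly block verification (Sun et al., 2025). Learning several corrections online is in the spirit of Streeter and Golovin (2008).

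**Pass@k evaluation and optimization.** Pass@k has an unbiased estimator from $k$ or more graded responses (Chen et al., 2021) and can be optimized when rewards are observed (Walder and Karkhanis, 2025). Chen et al. (2025) relate repeated sampling to a coverage profile, which compares a student at an enlarged budget with a single teacher sample. We compare the two at the same budget.

For *estimating* Pass@k from $m<k$ graded responses on each of $n$ prompts, the scales $m^2$ and $m\log n$ already appear in *Statistical Limits and Adaptive Estimation of pass@N* (2026). See also Singh and Singh (2026). These scales come from polynomial approximation and moment matching (Wu and Yang, 2019), which we also use. Our learner sees no grades and must output a policy. The square-root approximation law, the learner attaining it, and the lower bound against arbitrary output policies are the contributions of this paper.

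## 3 THE PASS@k SHORTFALL OF A STUDENT

Prompts are drawn from a distribution $\rho$ on a countable set, and responses consist of $H$ tokens from a finite vocabulary. For a policy $\pi$ and a string $s$ of at most $H$ tokens, $\pi(s\mid x)$ is the probability that the response to $x$ begins with $s$. We omit $x$ when it is fixed. The teacher $\pi_{\mathrm T}$ is arbitrary.

**Definition 1 (Shortfall).** A correctness function $c(x,y)\in[0,1]$ gives the probability that response $y$ is accepted. Put $p_\pi(x)=\sum_y\pi(y\mid x)c(x,y)$ and $\mathsf{Pass}_k(\pi;c)=\mathbb E_X[1-(1-p_\pi(X))^k]$. The shortfall of $\pi$ is

$$\Delta_k(\pi):=\sup_c\big\{\mathsf{Pass}_k(\pi_{\mathrm T};c)-\mathsf{Pass}_k(\pi;c)\big\}.$$

Our lower bounds on learning use only binary correctness functions.

### 3.1 A Two-Sided Characterization

For a string with $\pi_{\mathrm T}(s)>0$, define the *deficit*

$$D_\pi(s):=\Big(1-\frac{\pi(s)}{\pi_{\mathrm T}(s)}\Big)_+ .$$

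For $r\ge1$ and a bounded random variable $V\ge0$, define

$$\mathsf M_r(V):=\int_0^\infty\min\{1,r\Pr(V>\theta)\}\,d\theta=\min_{\theta\ge0}\big\{\theta+r\,\mathbb E(V-\theta)_+\big\}.\tag{1}$$

This is the mean of the top $1/r$ fraction of $V$, known as conditional value at risk (Rockafellar and Uryasev, 2000). The two expressions agree because the tail probability is nonincreasing. The second shows that $\mathsf M_r$ is subadditive. The first shows that it is monotone and positively homogeneous, and that

$$\mathbb EV\le\mathsf M_r(V)\le\mathsf M_k(V)\le\tfrac kr\,\mathsf M_r(V)\qquad(1\le r\le k).\tag{2}$$

With $Y\sim\pi_{\mathrm T}(\cdot\mid x)$, set $L_r(\pi\mid x):=\mathsf M_r(D_\pi(Y))$ and $L_r(\pi):=\mathbb E_XL_r(\pi\mid X)$.

**Theorem 1** (Proved in Appendix A.1)**.** *For every teacher, student, and integer $k\ge1$,*

$$L_k(\pi)/e\le\Delta_k(\pi)\le L_k(\pi).$$

*If no response has teacher probability above $1/(2k)$, some binary correctness function gives a gap of at least $L_k(\pi)/(2e)$.*

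Since $1-(1-p)^k$ is within a constant factor of $\min\{1,kp\}$, the shortfall has the order of the largest deficit among $k$ teacher responses *to the same prompt*. It therefore depends on how errors are distributed across prompts.

### 3.2 Divergence Minimization Can Lose a Factor of k

Let $\mathsf d$ be a loss between distributions with $\mathsf d(p,p)=0$ and $0<\mathsf d(\mathrm{Ber}(\frac14),\mathrm{Ber}(\frac34))<\infty$. A *standard objective* is the expected sum of $\mathsf d$ between student and teacher next-token distributions, along responses from the teacher or any candidate student. When $\mathsf d$ is an $f$-divergence, we also allow the expected divergence between the complete response distributions. This covers both directions of KL, as well as Jensen–Shannon, squared Hellinger, and total variation losses.

**Theorem 2** (Proved in Appendix A.2)**.** *For every $k\ge2$, there are a teacher and two students such that every standard objective strictly prefers $\pi_2$ to $\pi_1$, although $\Delta_k(\pi_1)\le2/k$ and $\Delta_k(\pi_2)\ge1/4$.*

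The three policies have the same prefix distribution, so refreshing the data does not help.

## 4 PRESERVING PASS@k FROM FINITE ON-POLICY DATA

Let $\mathcal C$ be a countable class with description lengths satisfying $\sum_{\pi\in\mathcal C}e^{-K(\pi)}\le1$. A learner receives $n$ independent prompts and may obtain $m$ labelled responses for each, where $1\le m\le k$. A label consists of the teacher's next-token distributions at all prefixes of the response. Correctness is never observed.

### 4.1 An On-Policy Learner

Theorem 1 concerns teacher responses, which the student may rarely generate. The first lemma shows that a student rollout can simulate a teacher response up to the point where the student falls behind.

**Lemma 1** (Proved in Appendix A.3)**.** *Fix a prompt and a policy $Q$. For $Y\sim\pi_{\mathrm T}$, let $\tau$ be the first $h$ with $Q(Y_{\le h})<\frac14\pi_{\mathrm T}(Y_{\le h})$, and let $\tau=H$ if there is none. From one labelled response of $Q$, one can generate $U$ that equals a null symbol $\bot$ with probability $3/4$ and otherwise has the law of $Y_{\le\tau}$. The teacher probabilities of $U$ and of all its prefixes are known.*

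The second lemma supplies a score for a group of responses. The case $\ell=1$ suffices for the $\sqrt{k/m}$ bound.

**Lemma 2** (Proved in Appendix A.3)**.** *For each integer $1\le\ell\le(m+1)/2$, put $B=144^{\ell-1}$. There are an integer $\Lambda\in[m\ell/4,m\ell]$ and a function $\varphi:\{0,\dots,m\}\to[-B,B]$ with $\varphi(0)=0$ such that $g(p):=\mathbb E\,\varphi(\mathrm{Bin}(m,p/4))$ satisfies*

$$\tfrac1{22}\min\{1,\Lambda p\}\le g(p)\le\min\{1,\Lambda p\}\qquad(0\le p\le1).\tag{3}$$

*For $\ell=1$, one can take $\Lambda=m$ and $\varphi(N)=\mathbf 1[N\ge1]$.*

**Grades.** A policy $\pi$ *fails at time $h$* on a teacher response $y$ if $h$ is the first time with $D_\pi(y_{\le h})>1/2$. Define

$$G_\pi(y):=\begin{cases}1+H-h&\text{if }\pi\text{ fails at time }h,\\ D_\pi(y)&\text{if }\pi\text{ never fails,}\end{cases}\qquad V_\pi(y):=\min\{G_\pi(y),1\}.$$

Smaller grades are better. Grades above one only record the order in which policies fail.

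**The learner.** The parameters are $\ell$, a number $J$ of patches, and a step size $\eta$. The learner keeps two distributions $\nu_t,\nu_t'$ on $\mathcal C$, both initially proportional to $e^{-K(\pi)}$. For $t=1,\dots,n$, it does the following.

1. Independently draw an *anchor* $\pi_0\sim\nu_t$ and *patches* $\pi_1,\dots,\pi_J\sim\nu'_t$. Put $Z(x)=\sum_y\max_{0\le j\le J}\pi_j(y\mid x)$. The current student is
$$\bar\pi_t(y\mid x)=\begin{cases}\max_{0\le j\le J}\pi_j(y\mid x)/Z(x)&\text{if }Z(x)\le2,\\ \pi_0(y\mid x)&\text{otherwise.}\end{cases}$$

2. On prompt $X_t$, obtain $m$ independent labelled responses from $\bar\pi_t$. Convert them to $U_1,\dots,U_m$ by Lemma 1.

3. For $\pi\in\mathcal C$, consider the following functions of a teacher response:
$$\widetilde V_\pi=V_\pi\mathbf 1[G_\pi\ge G_{\pi_0}],\qquad W_\pi=\mathbf 1[Z(X_t)\le2]\;\mathbf 1\Big[G_\pi<\min_{0\le j\le J}G_{\pi_j}\Big].$$
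These functions and $V_{\pi_0}$ are determined by $Y_{\le\tau}$, as verified in Appendix A.4. Set them to zero at $\bot$. With $N_\theta=\#\{i:V_{\pi_0}(U_i)>\theta\}$, compute
$$\begin{aligned}
\mathrm{loss}_t(\pi)&=\int_0^1\varphi\big(\#\{i:\widetilde V_\pi(U_i)>\theta\}\big)\,d\theta,\\
\mathrm{gain}_t(\pi)&=\sum_{i=1}^mW_\pi(U_i)\int_0^{V_{\pi_0}(U_i)}\frac{\varphi(N_\theta)}{N_\theta}\,d\theta,\\
\mathrm{cost}_t(\pi)&=\tfrac1J\,\mathrm{TV}\big(\pi(\cdot\mid X_t),\pi_0(\cdot\mid X_t)\big).
\end{aligned}$$

4. Update $\nu_{t+1}\propto\nu_te^{-\eta\,\mathrm{loss}_t}$ and $\nu'_{t+1}\propto\nu'_te^{\eta(\mathrm{gain}_t-\mathrm{cost}_t)}$. If $J=0$, omit $\nu'$, the gain, and the cost.

The output $\widehat\pi$ is $\bar\pi_t$ for one uniformly chosen $t$.

For $\ell=1$, the anchor's loss is simply $\max_i\widetilde V_\pi(U_i)$. A patch earns credit for outperforming the whole current ensemble on a response, and pays for the probability mass it adds to the anchor.

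### 4.2 A Finite Sample Upper Bound

Throughout, $C$ and $c_0$ denote positive universal constants, and

$$R:=1+\sqrt{\frac{k}{m\min\{m,\log(en)\}}}.$$

**Theorem 3** (Proved in Appendix A.4)**.** *The following hold for every teacher and every $\pi\in\mathcal C$.*

*(a) With $\ell=\eta=1$ and $J=\lceil\sqrt{k/m}\rceil$,*

$$\mathbb E\,\Delta_k(\widehat\pi)\le C\left(\Delta_k(\pi)+\sqrt{\frac km}\,\Delta_m(\pi)+\frac{kK(\pi)}{mn}\right).\tag{4}$$

*(b) With parameters depending only on $k,m,n$,*

$$\mathbb E\,\Delta_k(\widehat\pi)\le C\left(R\,\Delta_k(\pi)+\frac{k(K(\pi)+1)}{m\,n^{1/4}}\right).\tag{5}$$

*(c) If $m=k$, then $\ell=\eta=1$ and $J=0$ give $\widehat\pi\in\mathcal C$ and $\mathbb E\,\Delta_k(\widehat\pi)\le C(\Delta_k(\pi)+K(\pi)/n)$.*

*Proof sketch.* Take $\ell=1$, write $\varepsilon=\Delta_m(\pi)$, and ignore estimation error. The anchor attains shortfall $O(\varepsilon)$ at budget $m$. A fresh patch outperforms $J$ independent copies with probability at most $1/J$, so its expected gain is $O(\varepsilon/J)$. The regret bound then limits the gain of $\pi$ to the same order. Responses covered by $\pi$ but missed by the ensemble therefore cost $O(k\varepsilon/(mJ))$ at budget $k$. Normalizing the ensemble costs $O(J\varepsilon)$. The two costs balance at $J=\sqrt{k/m}$.

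Theorem 1 and Eq. (2) give $\Delta_m\le e\Delta_k$, so the approximation factor in Eq. (4) is $O(\sqrt{k/m})$.

The bound also recovers the guarantees available through divergences. Let $\mathsf h^2(\pi)=\mathbb E_X\sum_y(\sqrt{\pi(y\mid X)}-\sqrt{\pi_{\mathrm T}(y\mid X)})^2$, which is at most the expected KL in either direction. Squared Hellinger distance is subadditive over products and bounds squared total variation, so $\Delta_r(\pi)\le\sqrt{r\,\mathsf h^2(\pi)}$. Hence Eq. (4) implies

$$\mathbb E\,\Delta_k(\widehat\pi)\le C\inf_{\pi\in\mathcal C}\left(\sqrt{k\,\mathsf h^2(\pi)}+\frac{kK(\pi)}{mn}\right).\tag{6}$$

Converting the Hellinger guarantee of Liu et al. (2026), with the same number of labelled responses, gives the same first term and the square root of the second. In the example of Theorem 2, that first term is of constant order for both students, while Eq. (4) gives $O(k^{-1/2}+k/n)$ already at $m=1$.

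### 4.3 A Lower Bound from Indistinguishable Prompts

The lower bounds allow a much stronger learner. It knows $\rho$ and $\mathcal C$ and sees all $n$ prompts at the start. It may choose the $m$ responses for each prompt in any adaptive order, or have the teacher generate them. It may output any policy.

**Theorem 4** (Proved in Appendix A.5)**.** *Let $n\ge1$ and $1\le m\le k$. In each part below, there are a prompt distribution and a class $\mathcal C$ such that, for every learner, some teacher and some fixed binary $c$ have the stated properties.*

*(a) For any $\varepsilon\in(0,1]$, we have $|\mathcal C|\le\sqrt k$, $\min_{\pi\in\mathcal C}\Delta_k(\pi)\le\varepsilon$, and*

$$\mathsf{Pass}_k(\pi_{\mathrm T};c)-\mathbb E\,\mathsf{Pass}_k(\widehat\pi;c)\ge c_0\min\{1,R\varepsilon\}.$$

*(b) For any $K\ge\log(2k)$, we have $|\mathcal C|\le e^K$, $\pi_{\mathrm T}\in\mathcal C$, and*

$$\mathsf{Pass}_k(\pi_{\mathrm T};c)-\mathbb E\,\mathsf{Pass}_k(\widehat\pi;c)\ge c_0\min\Big\{1,\frac{kK}{mn\log(2k)}\Big\}.$$

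In part (a), most prompts have rare teacher responses in one fixed but unknown group. A small set of decoy prompts makes every group look equally important. Covering the right group is cheap, but covering all of them halves the probability of every teacher response.

Let $\mathfrak R$ be the minimax expected shortfall in the worst case over prompt distributions, response spaces, classes of size at most $e^K$, and teachers with $\min_{\mathcal C}\Delta_k\le\varepsilon$. Combining Theorems 3 and 4 gives the following.

**Corollary 1.** *For $K\ge\log(2k)$ and $\varepsilon\in(0,1]$,*

$$c_0\min\Big\{1,\;R\varepsilon+\frac{kK}{mn\log(2k)}\Big\}\le\mathfrak R\le C\min\Big\{1,\;\sqrt{\frac km}\,\varepsilon+\frac{kK}{mn}\Big\}.$$

*If $n\ge(kK/(m\varepsilon))^4$, then $\mathfrak R=\Theta(\min\{1,R\varepsilon\})$ with universal constants.*

With unlimited prompts, the optimal factor is therefore $\Theta(1+\sqrt k/m)$. Student rollouts attain it, so teacher samples and adaptive queries cannot improve its order.

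## 5 CONCLUSION

The ability of distillation to preserve Pass@k is governed by the number of responses labelled per prompt. Standard objectives can lose a factor of order $k$. The best learner loses a factor of order $\sqrt k$ with one response per prompt, and a constant with $k$ responses.

These results are statistical. The learner maintains weights over the whole class and computes $Z$ and total variation distances exactly. For $m<k$, it returns an ensemble. The guarantees hold in expectation and concern the worst correctness function, and a logarithmic gap remains in the estimation term. Finding an efficient version for neural students is open.

## A PROOFS

We use Markov's polynomial inequality (Borwein and Erdélyi, 1995): a polynomial $f$ of degree at most $d$ satisfies $\|f'\|_\infty\le(2d^2/b)\|f\|_\infty$ on $[0,b]$.

### A.1 Proof of Theorem 1

*Proof.* The correctness function can be chosen separately for each prompt, so fix a prompt. Write $D=D_\pi(Y)$, $L=\mathsf M_k(D)$, and $f(z)=1-(1-z)^k$. Let $u$ and $u'$ be the teacher's and student's success probabilities.

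**Upper bound.** Since $\pi\ge\pi_{\mathrm T}(1-D_\pi)$ on the teacher's support,

$$u-u'\le\mathbb E[cD]\le\int_0^1\min\{u,\Pr(D>\theta)\}\,d\theta\le\max\{u,1/k\}\,L.$$

If $u\le1/k$, then $f(u)-f(u')\le L$, because $f$ is increasing and $k$-Lipschitz. Otherwise $u'\ge(1-L)u$. Concavity and $f(0)=0$ then give $f(u')\ge(1-L)f(u)\ge f(u)-L$.

**Lower bound.** Order the teacher's responses by decreasing deficit. Accept them in this order, the last one fractionally, until $\mathbb Ec=1/k$. Then $\mathbb E[c\mathbf 1[D>\theta]]=\min\{1/k,\Pr(D>\theta)\}$, so $\mathbb E[cD]=L/k$.

Now set $c=0$ wherever the deficit or the teacher probability is zero. On the remaining support, $\pi=\pi_{\mathrm T}(1-D_\pi)$. Thus $u\le1/k$ and $u-u'=L/k$. Since $f'\ge k/e$ on $[0,1/k]$, the gap is at least $L/e$.

If every response has mass at most $1/(2k)$, dropping the fractional response leaves an initial segment of mass at least $1/(2k)$. Then $\mathbb E[cD]\ge L/(2k)$, and the same argument applies. □

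### A.2 Proof of Theorem 2

*Proof.* There are two prompts, with probabilities $2/k$ and $1-2/k$. All policies choose the first token uniformly from $[k]$. The teacher's second token is always drawn from $\mathrm{Ber}(\frac34)$. Student $\pi_1$ uses $\mathrm{Ber}(\frac14)$ after every first token on the first prompt. Student $\pi_2$ uses $\mathrm{Ber}(\frac14)$ after first token $1$ on both prompts. Elsewhere, both agree with the teacher.

Put $d_0=\mathsf d(\mathrm{Ber}(\frac14),\mathrm{Ber}(\frac34))$. Because the first-token law is shared, every standard objective equals $2d_0/k$ at $\pi_1$ and $d_0/k$ at $\pi_2$. Student $\pi_1$ differs from the teacher only on the first prompt, so $\Delta_k(\pi_1)\le2/k$.

Accept only the response $(1,1)$. The teacher's Pass@k is at least $1-e^{-3/4}>1/2$, while that of $\pi_2$ is at most $k\cdot\frac1{4k}=1/4$. □

### A.3 Proofs of Lemmas 1 and 2

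*Proof of Lemma 1.* Write $P=\pi_{\mathrm T}$. Call a string $s$ *open* if $|s|<H$, $P(s)>0$, and $Q(s')\ge P(s')/4$ for every prefix $s'$ of $s$, including $s$. The empty string is open. Call $u$ *terminal* if $P(u)>0$, its parent is open, and $u$ is not open. The terminal strings are the possible values of $Y_{\le\tau}$, and $u$ occurs with probability $P(u)$. The terminal descendants of an open string $v$ have total teacher mass $P(v)$.

For open $s$, the inequality $Q(s)\ge P(s)/4$ gives

$$a(s):=Q(s)-\frac14\sum_{v\text{ open child of }s}P(v)\;\ge\;\frac14\sum_{u\text{ terminal child of }s}P(u).$$

Scan the open prefixes of the rollout from longest to shortest. At $s$, return each terminal child $u$ with probability $P(u)/(4a(s))$, and continue with the remaining probability. If $a(s)=0$, there is no terminal child. Return $\bot$ if the scan ends. The label determines $P$ at every prefix of the rollout and at all of their children, so the procedure can be carried out.

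We show that each terminal $u$ is returned with probability $P(u)/4$, by downward induction on the depth of its parent $s$. The rollout passes through $s$ with probability $Q(s)$. By induction, the probability of returning a string below an open child of $s$ is $\frac14\sum_vP(v)$, summed over open children. This event requires the rollout to pass through $s$. The scan therefore reaches $s$ with probability $a(s)$ and returns $u$ with probability $P(u)/4$. □

*Proof of Lemma 2.* Let $\mathsf P_i$ be the Legendre polynomials. We use the classical facts that

$$\mathsf P_i(1-2z)=\sum_{j=0}^i\binom ij\binom{i+j}j(-z)^j,$$

and that on $[0,1]$ these polynomials are bounded by one in absolute value and orthogonal, with squared norms $1/(2i+1)$. Define

$$q(z)=\frac1{\ell^2}\sum_{i<\ell}(2i+1)\mathsf P_i(1-2z),\qquad\Gamma(z)=\ell^2\int_0^zq(s)^2\,ds=\sum_{i=1}^{2\ell-1}\gamma_iz^i.$$

Then $q(0)=1$, $|q|\le1$, and $\Gamma(1)=1$. Markov's inequality gives $q\ge1/2$ on $[0,1/(4\ell^2)]$. The absolute coefficients of $\mathsf P_i(1-2z)$ sum to at most $\sum_j\binom ij2^{i+j}=6^i$. Hence $\sum_i|\gamma_i|\le\ell^236^{\ell-1}\le B$.

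Set $b=\lfloor m/(2\ell-1)\rfloor$ and $\Lambda=b\ell^2\in[m\ell/4,m\ell]$. Given $m$ bits, form $2\ell-1$ disjoint blocks of size $b$, and let $O_i$ be the maximum in block $i$. Let $\varphi(N)$ be the average of $\sum_i\gamma_iO_1\cdots O_i$ over all bit vectors with $N$ ones. Then $\varphi(0)=0$ and $|\varphi|\le B$. Independence of the blocks gives

$$g(p)=\Gamma\big(1-(1-p/4)^b\big).$$

This function is nondecreasing, with $g(0)=0$, $g\le1$, and $g'\le\Lambda/4$. For $p\le1/\Lambda$, the argument of $\Gamma$ is at most $1/(4\ell^2)$ and $(1-p/4)^{b-1}\ge3/4$. On this interval,

$$g'(p)\ge\frac{\ell^2}4\cdot\frac{3b}{16}\ge\frac\Lambda{22}.$$

This proves Eq. (3). For $\ell=1$, we have $\Gamma(z)=z$ and $b=m$, giving the stated special case. □

### A.4 Proof of Theorem 3

*Proof.* Fix a comparator $\pi^*\in\mathcal C$. For parts (a) and (c), we have $\Lambda=m$, and we set $\zeta=K(\pi^*)/n$. For part (b), choose

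$$\ell=\min\Big\{\Big\lceil\frac m2\Big\rceil,\;1+\Big\lfloor\frac{\log n}{20}\Big\rfloor,\;\Big\lfloor\frac km\Big\rfloor\Big\},\qquad J=\big\lceil\sqrt{k/\Lambda}\big\rceil,\qquad\eta=\frac1{2B\sqrt n},$$

and set $\zeta=B(2K(\pi^*)+1)/\sqrt n$. In all cases $\Lambda\le k$.

Write $L=L_\Lambda(\pi^*)$, and let $\langle\cdot\rangle$ denote expectation averaged over $t=1,\dots,n$. Inside $\mathsf M_r$ and $\Pr_Y$, the prompt and all policies are fixed, and only $Y\sim\pi_{\mathrm T}$ is random.

**1. The updates are observable.** If $\tau=H$, every grade is known. Otherwise $U=Y_{\le\tau}$ satisfies $\bar\pi_t(U)<\pi_{\mathrm T}(U)/4$.

We always have $\pi_0\le2\bar\pi_t$, so the anchor fails at some time $h_0\le\tau$. Then $V_{\pi_0}=1$, and $\widetilde V_\pi$ is the indicator that $\pi$ fails by time $h_0$.

If $Z\le2$, every $\pi_j$ satisfies $\pi_j\le2\bar\pi_t$ and fails at some time $h_j\le\tau$. Then $W_\pi$ is the indicator that $\pi$ has not failed by time $\max_jh_j$. If $Z>2$, then $W_\pi=0$. All these quantities are determined by $U$.

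**2. Expected loss and gain.** Condition on the past, $X_t$, and $\pi_0,\dots,\pi_J$. By Lemma 1, the count in $\mathrm{loss}_t(\pi)$ is binomial with parameters $m$ and $\Pr_Y(\widetilde V_\pi>\theta)/4$. Eq. (3) gives

$$\tfrac1{22}\mathsf M_\Lambda(\widetilde V_\pi)\le\mathbb E_U\,\mathrm{loss}_t(\pi)\le\mathsf M_\Lambda(\widetilde V_\pi).\tag{7}$$

Put $p_\theta=\Pr_Y(V_{\pi_0}>\theta)$, so that $N_\theta\sim\mathrm{Bin}(m,p_\theta/4)$. Given which indices are counted in $N_\theta$, each of them has $W_\pi(U_i)=1$ with probability $\Pr_Y(W_\pi=1\mid V_{\pi_0}>\theta)$. Therefore

$$\mathbb E_U\,\mathrm{gain}_t(\pi)=\int_0^1g(p_\theta)\Pr_Y(W_\pi=1\mid V_{\pi_0}>\theta)\,d\theta,\tag{8}$$

with integrand zero when $p_\theta=0$. Both expectations are nonnegative, even when $\varphi$ takes negative values.

**3. Grades are comparable to deficits.** For every policy, prompt, and $r\ge1$,

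$$D_\pi(Y)\le V_\pi(Y),\qquad\mathsf M_r(V_\pi)\le2L_r(\pi\mid x).\tag{9}$$

The first inequality follows from the definition. For the second, let $\sigma$ be the failure time, or $H$ if there is none. Then $V_\pi\le2D_\pi(Y_{\le\sigma})$. For each possible value $u$ of $Y_{\le\sigma}$,

$$\mathbb E\Big[\frac{\pi(Y)}{\pi_{\mathrm T}(Y)}\,\Big|\,Y_{\le\sigma}=u\Big]\le\frac{\pi(u)}{\pi_{\mathrm T}(u)}.$$

For $\theta\ge0$, the map $z\mapsto(1-\theta-z)_+$ is convex and nonincreasing. Jensen's inequality gives $\mathbb E(D_\pi(Y_{\le\sigma})-\theta)_+\le\mathbb E(D_\pi(Y)-\theta)_+$. Eq. (1) now proves Eq. (9).

**4. Exponential weights.** Each update has a payoff $a_t-b_t$, where $(a_t,b_t)$ is $(0,\mathrm{loss}_t)$ or $(\mathrm{gain}_t,\mathrm{cost}_t)$. Let $\pi'$ be a fresh draw from the corresponding weights at time $t$. Given the past, it is independent of everything else in that step. Telescoping the normalizing constants gives

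$$\eta\sum_t(a_t-b_t)(\pi^*)-K(\pi^*)\le\sum_t\log\mathbb E_{\pi'}e^{\eta(a_t-b_t)(\pi')}.$$

We claim that

$$\langle a_t(\pi^*)\rangle+\tfrac12\langle b_t(\pi')\rangle\le2\langle a_t(\pi')\rangle+\langle b_t(\pi^*)\rangle+\zeta.\tag{10}$$

The absolute values of the $m$ integrals in $\mathrm{gain}_t$ sum to at most $\int_0^1|\varphi(N_\theta)|\,d\theta\le B$. In parts (a) and (c), we therefore have $a_t,b_t\in[0,1]$. Eq. (10) follows from $\log(1+z)\le z$ and

$$e^{a-b}\le(1+2a)(1-b/2)\le1+2a-b/2.$$

In part (b), $|a_t-b_t|\le2B$. Hoeffding's lemma bounds each logarithm by $\eta\,\mathbb E_{\pi'}(a_t-b_t)(\pi')+2\eta^2B^2$. Thus $\langle(a_t-b_t)(\pi^*)\rangle\le\langle(a_t-b_t)(\pi')\rangle+\zeta$. This implies Eq. (10), because $\langle a_t(\pi')\rangle$ and $\langle b_t(\pi')\rangle$ are nonnegative.

**5. The anchor.** Let $A=\langle\mathsf M_\Lambda(V_{\pi_0})\rangle$ and $\pi'\sim\nu_t$. Since $V$ is a nondecreasing function of $G$,

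$$V_{\pi_0}\le V_{\pi_0}\mathbf 1[G_{\pi_0}\ge G_{\pi'}]+V_{\pi'}\mathbf 1[G_{\pi'}\ge G_{\pi_0}].$$

The policies $\pi_0,\pi'$ are exchangeable given the past and the prompt. Subadditivity therefore gives $A\le2\langle\mathsf M_\Lambda(\widetilde V_{\pi'})\rangle$. By Eq. (7), $A\le44\langle\mathrm{loss}_t(\pi')\rangle$.

Eqs. (7) and (9) also give $\langle\mathrm{loss}_t(\pi^*)\rangle\le2L$. Applying Eq. (10) yields

$$A\le176L+88\zeta.\tag{11}$$

When $J=0$ and $m=k$, the student is the anchor, and $\mathbb E\Delta_k(\widehat\pi)\le A$ by Theorem 1 and Eq. (9). Since $L\le e\Delta_k(\pi^*)$, this proves (c).

**6. The patches.** Now let $J\ge1$ and $\pi'\sim\nu_t'$. Fix the past, the prompt, the anchor, and a teacher response. The policies $\pi',\pi_1,\dots,\pi_J$ are independent and identically distributed. Hence $\pi'$ has a strictly smaller grade than all $J$ patches with probability at most $1/(J+1)$. The quantity $p_\theta$ does not depend on the patches, so Eqs. (8) and (3) give

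$$\langle\mathrm{gain}_t(\pi')\rangle\le A/J.$$

At each prompt, $\mathrm{TV}(\pi,\pi_{\mathrm T})=\mathbb E_YD_\pi(Y)$. The triangle inequality and Eqs. (2) and (9) give $\langle\mathrm{cost}_t(\pi^*)\rangle\le(L+A)/J$. Eq. (10) now yields

$$\langle\mathrm{gain}_t(\pi^*)\rangle+\tfrac12\langle\mathrm{cost}_t(\pi')\rangle\le\frac{3A+L}J+\zeta.\tag{12}$$

Also, $Z-1\le\sum_{j=1}^J\sum_y(\pi_j(y)-\pi_0(y))_+=\sum_{j=1}^J\mathrm{TV}(\pi_j,\pi_0)$. Each patch has the same conditional law as $\pi'$, so

$$\langle Z-1\rangle\le J^2\langle\mathrm{cost}_t(\pi')\rangle.\tag{13}$$

**7. Transfer to budget $k$.** Suppose $Z\le2$. Using $1-1/Z\le Z-1$ and Eq. (9), for every teacher response we have

$$D_{\bar\pi_t}\le Z-1+\min_jV_{\pi_j}\le Z-1+V_{\pi^*}+V_{\pi_0}W_{\pi^*}.$$

For the last step, if $W_{\pi^*}=0$, then some $\pi_j$ has grade at most $G_{\pi^*}$, and hence $V_{\pi_j}\le V_{\pi^*}$.

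To bound the last term, split its integral according to whether $p_\theta>1/\Lambda$. Levels with $p_\theta>1/\Lambda$ have total length at most $\mathsf M_\Lambda(V_{\pi_0})$. At the other levels, Eq. (3) gives $p_\theta\le22g(p_\theta)/\Lambda$. By Eq. (8),

$$\begin{aligned}\mathsf M_k(V_{\pi_0}W_{\pi^*})&=\int_0^1\min\big\{1,\,kp_\theta\Pr_Y(W_{\pi^*}=1\mid V_{\pi_0}>\theta)\big\}\,d\theta\\&\le\mathsf M_\Lambda(V_{\pi_0})+\frac{22k}\Lambda\,\mathbb E_U\,\mathrm{gain}_t(\pi^*).\end{aligned}$$

Subadditivity, Eq. (9), and $k/\Lambda\le J^2$ then give

$$L_k(\bar\pi_t\mid X_t)\le Z-1+2L_k(\pi^*\mid X_t)+\mathsf M_\Lambda(V_{\pi_0})+22J^2\,\mathbb E_U\,\mathrm{gain}_t(\pi^*).$$

This also holds when $Z>2$, since the left side is at most one.

The prompt $X_t$ is independent of $\bar\pi_t$. Averaging and applying Eqs. (11)–(13) gives

$$\mathbb E\,L_k(\widehat\pi)\le2L_k(\pi^*)+A+22J(3A+L)+22J^2\zeta\le2L_k(\pi^*)+C(JL+J^2\zeta).$$

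Since $J\le2\sqrt{k/\Lambda}$, Theorem 1 proves (a).

For (b), our choice of $\ell$ gives $B\le e^{5(\ell-1)}\le n^{1/4}$ and $\Lambda\ge c_0\min\{m^2,m\log(en),k\}$. Thus $J\le CR$ and $J^2\le Ck/m$. Together with $L\le L_k(\pi^*)\le e\Delta_k(\pi^*)$, this proves Eq. (5). □

### A.5 Proof of Theorem 4

*Proof.* In both constructions, any unused prompt probability is assigned to a dummy prompt, on which the teacher and all members of $\mathcal C$ agree and $c=0$. Only the teacher's last token is unknown, and it is deterministic given the earlier tokens. A labelled response reveals at most one such value. A response generated by the teacher can be simulated by one query, because its earlier tokens have a known law.

We draw the teacher and $c$ at random, independently of the learner's randomness, and bound the average gap.

**1. The estimation term.** Take $N$ hard prompts, each of probability $q\le k/(10mn)$. Responses are pairs $(i,z)\in[2k]\times\{0,1\}$. For each hard prompt $x$, draw $i_x$ uniformly and independently. The teacher chooses $i$ uniformly and sets $z=\mathbf 1[i=i_x]$.

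With probability $1/2$, the function $c$ accepts only $(i_x,1)$. Otherwise it accepts only $(i',0)$, where $i'\ne i_x$ is uniform. The accepted response is marginally uniform over all $4k$ pairs. Its teacher probability is $1/(2k)$, so the teacher's Pass@k at $x$ is at least $1-e^{-1/2}>0.39$.

Compare the learner with a run in which the teacher always sets $z=0$ at $x$. That run is independent of $i_x$ and of $c(x,\cdot)$, so its expected Pass@k at $x$ is at most $k/(4k)=1/4$. It makes at most $mnq$ queries at $x$ in expectation. The two runs agree unless one of these queries has first token $i_x$, which happens with probability at most $mnq/(2k)\le1/20$. The average overall gap is therefore at least $0.09Nq$.

For part (b), let $\mathcal C$ contain all $(2k)^N$ teachers, and take $N=\lfloor K/\log(2k)\rfloor$ and $q=\min\{1/N,k/(10mn)\}$.

**2. Parameters for the approximation term.** Set

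$$d=\min\{m,\lceil\log_2(200n)\rceil\},\qquad b=\frac d{12m},\qquad\lambda=\frac{2d^2}b=24md,\qquad J=\big\lfloor\sqrt{k/\lambda}\big\rfloor.$$

Since $d\le9\min\{m,\log(en)\}$, we have $R\le C(J+1)$.

If $J<25$, use Step 1 with $q=\varepsilon/N$, with $N$ large, and with $\mathcal C$ consisting of any one of its teachers. That policy has shortfall at most $\varepsilon$, and the gap is at least $0.09\varepsilon$. This proves (a) in this case.

From now on, assume $J\ge25$. Put $p=J/k$ and $\delta=p\lambda\le1/J$. Then $p\le1/\lambda\le b\le1/12$.

Responses are triples $(l,i,z)\in[J]\times[M]\times\{0,1\}$. At a hard prompt, the teacher chooses $(l,i)$ uniformly and sets $z=\xi(l,i)$ for a table of bits $\xi$. Given a rate vector $v\in[0,1]^J$, the entries are independent with $\xi(l,i)\sim\mathrm{Ber}(v_l)$.

The class consists of $\pi^1,\dots,\pi^J$. On each hard prompt, $\pi^j$ is uniform over the $(J+1)M$ responses of the form $(l,i,0)$ or $(j,i,1)$. If $\xi$ vanishes outside row $j$, then every teacher response has deficit exactly $1/(J+1)$ under $\pi^j$.

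**3. Priors that hide the relevant row.** Consider polynomials of degree at most $d$ with the supremum norm on $[0,b]$. By Markov's inequality and Taylor's theorem, the functionals

$$f\mapsto pf'(0),\qquad f\mapsto f(p)-f(0)-pf'(0)$$

have norms at most $\delta$ and $\delta^2/2$. The Hahn–Banach and Riesz theorems represent them by signed measures $\alpha$ and $\beta$ on $[0,b]$, with total variation norms $\|\alpha\|\le\delta$ and $\|\beta\|\le\delta^2/2$. Taking $f=1$ shows that both have total mass zero.

For $S\subseteq[J]$ and a signed measure $\kappa$ on $[0,b]$, let $[\kappa]_S$ be its image under $\theta\mapsto\theta\mathbf 1_S$. Let $S$ be a uniformly random subset. Set $\sigma_j(S)=1$ if $j\in S$, and $\sigma_j(S)=-1$ otherwise. Put

$$w=1-2\|\alpha\|-J\|\beta\|\ge1-\frac{2.5}J\ge0.9.$$

Writing $\mathrm{pt}(v)$ for a point mass, define

$$\begin{aligned}
\mu_0&=w\,\mathrm{pt}(0)+2\,\mathbb E_S\big[\,|\alpha|\,\big]_S+\sum_{l=1}^J\big[\,|\beta|\,\big]_{\{l\}},\\
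\mu_j&=w\,\mathrm{pt}(p\mathbf 1_{\{j\}})+2\,\mathbb E_S\big[\,|\alpha|-w\sigma_j(S)\alpha\,\big]_S+\sum_{l=1}^J\big[\,|\beta|\,\big]_{\{l\}}-w[\beta]_{\{j\}}.
\end{aligned}$$

These measures are nonnegative and have mass one. Call a draw from the first component of $\mu_j$ *planted*, and any other draw a *decoy*.

**4. The priors are indistinguishable with $m$ queries.** Consider a randomized procedure that adaptively reads at most $m$ entries of $\xi$ and outputs a number in $[0,1]$. Its expected output $F(v)$ is a polynomial in $v$. Put $e_d=2^{-d}$ if $d<m$, and $e_d=0$ if $d=m$. We claim that

$$\Big|\int F\,d\mu_j-\int F\,d\mu_0\Big|\le2e_d.\tag{14}$$

Let $f_S(\theta)=F(\theta\mathbf 1_S)$. Its coefficients are bounded in absolute value by those of $(1+2\theta)^m$. To see this, fix the procedure's randomness and assume that it never reads an entry twice. If the first entry is in a row of $S$, then $f_S=f^0+\theta(f^1-f^0)$, where $f^0,f^1$ belong to procedures with at most $m-1$ queries. Otherwise $f_S=f^0$. The coefficient bound follows by induction on $m$.

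Let $\tilde f_S$ be the truncation of $f_S$ to degree $d$. If $d=m$, the two agree. Otherwise, on $[0,b]$,

$$|f_S-\tilde f_S|\le\sum_{r>d}\frac{(2mb)^r}{r!}\le\sum_{r>d}(e/6)^r\le e_d.$$

The difference in Eq. (14), before taking its absolute value, equals $w$ times

$$f_{\{j\}}(p)-F(0)-2\,\mathbb E_S\Big[\sigma_j(S)\int f_S\,d\alpha\Big]-\int f_{\{j\}}\,d\beta.\tag{15}$$

We have $\tilde f_S'(0)=\sum_{l\in S}\partial_lF(0)$ and $2\,\mathbb E_S[\sigma_j(S)\mathbf 1[l\in S]]=\mathbf 1[l=j]$. Hence

$$2\,\mathbb E_S\Big[\sigma_j(S)\int\tilde f_S\,d\alpha\Big]=p\,\partial_jF(0),\qquad\int\tilde f_{\{j\}}\,d\beta=\tilde f_{\{j\}}(p)-F(0)-p\,\partial_jF(0).$$

Thus Eq. (15) vanishes when each $f$ is replaced by $\tilde f$. This replacement changes it by at most $e_d(1+2\delta+\delta^2/2)\le2e_d$, proving Eq. (14).

**5. The teacher and the correctness function.** Take $N$ equally likely hard prompts with total probability $\gamma=\min\{1,J\varepsilon/4\}$. Draw $j$ uniformly from $[J]$. Independently at each hard prompt, draw $v\sim\mu_j$ and then $\xi$.

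Set $c=0$ on decoy prompts. On a planted prompt, draw a fair bit $z^*$ and a set $I\subseteq[M]$ as follows.

- If $z^*=1$, let $I=\{i:\xi(j,i)=1\}$.
- If $z^*=0$, include each $i$ with $\xi(j,i)=0$ independently with probability $p/(1-p)$.

Accept exactly the responses $(j,i,z^*)$ with $i\in I$. For either value of $z^*$, each index belongs to $I$ independently with probability $p$. Every accepted response is in the teacher's support. The teacher's success probability is therefore $|I|/(JM)$, which tends in probability to $p/J=1/k$ as $M\to\infty$. Its expected Pass@k at a hard prompt is at least $w(1-1/e)-o(1)$.

Here and below, $o(1)$ refers to $M,N\to\infty$ and is uniform over learners.

**6. The learner's Pass@k.** Fix a hard test prompt $x$. With probability at least $1-(n+1)^2/N$, the hard training prompts are distinct and differ from $x$. Condition on such a sequence of prompts.

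Replace the prior $\mu_j$ by $\mu_0$ at the hard training prompts, one at a time. At each replacement, treat the other tables and $c(x,\cdot)$ as external randomness. The learner's final Pass@k at $x$ is then the output of a procedure covered by Step 4. Its expectation changes by at most $2ne_d\le0.01$ in total.

After these replacements, $\widehat\pi$ is independent of $j$ and of everything drawn at $x$. Given that $x$ is planted, each fixed triple is accepted with probability $p/(2J)=1/(2k)$. The learner's expected success probability is then at most $1/(2k)$, and its expected Pass@k is at most $1/2$. On a decoy prompt, its Pass@k is zero.

Returning to the original priors and averaging over $x$, the expected overall gap is at least

$$\gamma\Big(w\big(\tfrac12-\tfrac1e\big)-0.01-o(1)\Big)\ge\gamma\,(0.108-o(1)).$$

By the law of large numbers, with probability $1-o(1)$ at most a fraction $3/J$ of the hard prompts are decoys. On this event, Theorem 1 and Step 2 give

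$$\Delta_k(\pi^j)\le\gamma\Big(\frac1{J+1}+\frac3J\Big)\le\varepsilon.$$

The complementary event contributes at most $\gamma\,o(1)$ to the expected gap. For sufficiently large $M$ and $N$, some fixed teacher and binary $c$ therefore satisfy $\min_{\mathcal C}\Delta_k\le\varepsilon$ and have expected gap at least $\gamma/10\ge c_0\min\{1,R\varepsilon\}$. Finally, $|\mathcal C|=J\le\sqrt k$. □
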